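# Sharp Propagation of Concentration Bounds for Linear Systems under Multiplicative Uncertainty and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study probabilistic reachability for discrete-time linear systems with bounded multiplicative uncertainty and sub-Gaussian additive noise, both independent over time. A recent sub-exponential propagation theorem of Moussa, Ito, and Ishii inflates the variance proxy at every step, and its bounds diverge unless all products of the possible system matrices are bounded. We prove a general propagation theorem that implies theirs, needs no inflation, and is attained by scalar reset systems. Without inflation, a linear matrix inequality with one scalar parameter gives explicit sub-Gaussian, exponential, or polynomial tail bounds. For time-invariant systems with a positive definite noise proxy, it has a bounded solution exactly when the system is mean-square stable. For a sub-Gaussian initial state and violation probabilities at most $1/9$, the resulting half-space margin is within a factor $10$ of the best one obtainable from the propagated parameters. When the initial state and the additive noise are zero-mean Gaussian, we determine the worst-case violation probability for these parameters exactly.

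## I. Introduction

Chance constraints in stochastic predictive control are commonly enforced through probabilistic reachable sets (PRS) [2]. For additive noise, Ao *et al.* [3] and Liu *et al.* [4] obtained such sets from bounds on the moment-generating function (MGF). Under multiplicative uncertainty, the covariance still obeys an exact recursion [5], but the stationary law may have polynomial [6] or exponentially bounded [7] tails. Related phenomena have been quantified for stochastic approximation [8], [9]. Adu *et al.* [10] recently constructed finite-horizon tubes for nonlinear systems from global Lipschitz and noise-growth constants.

The closest work is that of Moussa, Ito, and Ishii [1]. For $x_{k+1}=A(\xi_k)x_k+w_k$, their Theorem 1 propagates a variance proxy $\Sigma_k$ and a matrix $D_k\succ0$ describing the MGF domain by

$$
\begin{aligned}
\Sigma_{k+1}&=\rho_k\,\mathbb E[A(\xi_k)\Sigma_kA(\xi_k)^\top]+2H_k+W_k,\\
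D_{k+1}&\succeq A(\xi)D_kA(\xi)^\top\qquad\forall \xi\in\Xi_k .
\end{aligned}\tag{1}
$$

Here $\Xi_k$ supports $\xi_k$, and $H_k$ and $W_k$ are proxies for the mean-induced and additive noise. The inflation factor is $\rho_k=(e^{r_k}-1)/r_k$, with $r_k=\lambda_{\max}(D_k^{-1/2}\Sigma_kD_k^{-1/2})$. This factor compounds over time, and the mean-induced term is doubled. Moreover, $D_k$ stays bounded only if all products of the possible system matrices do.

This paper removes these three limitations.

- Theorem 1 reduces the propagation to a scalar recursion, for any $\rho_k\ge1$ and under a relaxed worst-case condition. It implies [1, Theorem 1] with a smaller MGF bound (Corollary 1).
- Theorem 2 gives a sharp closed-form bound without the factors $\rho_k$ and $2$. For time-invariant systems with $W\succ0$, mean-square stability suffices for a bound uniform in time (Proposition 1).
- For a sub-Gaussian initial state, Theorem 3 gives a half-space margin that is optimal within a factor $10$ when $\delta\le1/9$. Theorem 4 gives the exact worst-case violation probability when the initial state and additive noise are zero-mean Gaussian.

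Optimality always refers to the class of all systems, possibly time-varying, that share the propagated parameters. A particular system may have lighter tails.

Several ingredients have precedents. Exponential integrability of an increasing process with bounded potential is Khas'minskii's lemma [11]. Galtchouk and Sonin [12] bounded convex functions of such processes by stochastic control; their setting corresponds to $\rho_k=\beta_k=1$ and $\kappa_k=0$ below. Our comparison laws are those with affine mean residual life [13]. The pooling argument in Theorem 4 is the upper-censorship argument from Bayesian persuasion [14]. We prove the versions that we need.

Section II sets up the problem. Sections III and IV give the propagation results, and Section V converts them into reachable sets. Section VI contains examples, and Section VII concludes.

*Notation:* For $S\succeq0$, $\|x\|_S^2:=x^\top Sx$. We write $a_+:=\max\{a,0\}$, $M_X(\lambda):=\mathbb E[e^{\lambda^\top X}]$, and $L:=\log(1/\delta)$. The standard Gaussian upper tail function is $\bar\Phi$.

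## II. Preliminaries and Problem Formulation

Consider the system

$$x_{k+1}=A_kx_k+w_k,\qquad A_k:=A(\xi_k),\qquad x_k\in\mathbb R^n,$$

where $A(\cdot)$ is measurable. Set $\bar A_k:=\mathbb E[A_k]$, $\mu_{k+1}:=\bar A_k\mu_k$, and $\mathcal L_k(P):=\mathbb E[A_kPA_k^\top]$.

### A. Assumptions

As in [1], $X\sim\mathcal{SE}(\mu,\Sigma,D)$ means that $M_{X-\mu}(\lambda)\le e^{\|\lambda\|_\Sigma^2/2}$ whenever $\|\lambda\|_D\le1$. The sub-Gaussian case $D=0$ is written $\mathcal{SG}(\mu,\Sigma)$. The following assumptions hold throughout.

**Assumption 1.** *For each $k$, $\xi_k$ lies almost surely in a set $\Xi_k$ on which $A(\cdot)$ is bounded.*

**Assumption 2.** *We have $x_0\sim\mathcal{SE}(\mu_0,\Sigma_0,D_0)$, $w_k\sim\mathcal{SG}(0,W_k)$, and $\zeta_k:=(A_k-\bar A_k)\mu_k\sim\mathcal{SG}(0,H_k)$.*

**Assumption 3.** *The vectors $x_0,\xi_0,w_0,\xi_1,w_1,\dots$ are mutually independent.*

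The setting of [1, Theorem 1] is covered, with $H_k=a_k\operatorname{cov}(A_k\mu_k)$ and $W_k=\Sigma_w$. That paper assumes only that $x_k,\xi_k,w_k$ are independent for each $k$. This gives each $x_k$ the same law as Assumption 3 does, so our bounds on $x_k$ carry over.

We call the system *centered* if all $H_k=0$, which is a valid choice when $\mu_0=0$. We call it *Gaussian* if it is centered, $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $D_0=0$, and $w_k\sim\mathcal N(0,W_k)$. The state of a Gaussian system is generally not Gaussian. A *reset system* is a scalar Gaussian system with $\mu_0=0$ in which each $A_k$ takes at most one nonzero value.

### B. A random variance proxy

Given deterministic matrices $Q_k\succeq0$, define

$$V_0:=\Sigma_0,\qquad V_{k+1}:=A_kV_kA_k^\top+Q_k .$$

Fix $k$ and $\lambda$, and put $\lambda_k:=\lambda$ and $\lambda_j:=A_j^\top\lambda_{j+1}$ for $j<k$. Call $\lambda$ *admissible* if $\|\lambda_0\|_{D_0}\le1$ almost surely. When $D_0=0$, every $\lambda$ is admissible. Unrolling the recursions gives

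$$
\begin{aligned}
Z&:=\lambda^\top(x_k-\mu_k)=\sum_{j<k}\lambda_{j+1}^\top(\zeta_j+w_j)+\lambda_0^\top(x_0-\mu_0),\\
U&:=\|\lambda\|_{V_k}^2=\sum_{j<k}\|\lambda_{j+1}\|_{Q_j}^2+\|\lambda_0\|_{\Sigma_0}^2 .
\end{aligned}\tag{2}
$$

Let the filtration $(\mathcal F_i)$ reveal $(\xi_{k-1},w_{k-1}),\dots,(\xi_0,w_0),x_0$ in this order. List the terms of $Z$ and $U$ in the same order as $d_1,\dots,d_{k+1}$ and $q_1,\dots,q_{k+1}$. Then $d_i$ is $\mathcal F_i$-measurable and $q_i$ is $\mathcal F_{i-1}$-measurable. Write $\boldsymbol\xi:=(\xi_0,\dots,\xi_{k-1})$.

**Lemma 1.** *Let $\lambda$ be admissible.*

*(a) If $D_0=0$ and $Q_j=H_j+W_j$, then $\mathbb E[e^{ad_i}\mid\mathcal F_{i-1}]\le e^{a^2q_i/2}$ for all $a\in\mathbb R$.*

*(b) If the system is centered and $Q_j=W_j$, then $\mathbb E[e^Z\mid\boldsymbol\xi]\le e^{U/2}$. If it is also Gaussian, the law of $Z$ given $\boldsymbol\xi$ is $\mathcal N(0,U)$.*

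*(c) If $\theta>1$, $\theta':=\theta/(\theta-1)$, and $Q_j=\theta'H_j+W_j$, then $\mathbb E[e^Z]\le\mathbb E[e^{\theta U/2}]^{1/\theta}$.*

*Proof.* Parts (a) and (b) follow by applying Assumptions 2 and 3 to the terms of (2). For (c), let $N:=\sum_j\lambda_{j+1}^\top\zeta_j$ and $R:=\sum_j\|\lambda_{j+1}\|_{H_j}^2$. Successive conditioning gives $\mathbb E[e^{\theta'N-\theta'^2R/2}]\le1$. Integrating out $x_0$ and the $w_j$ gives

$$\mathbb E[e^Z\mid\boldsymbol\xi]\le e^{N-\theta'R/2}\,e^{U/2}.$$

Hölder's inequality with exponents $\theta'$ and $\theta$ completes the proof. ∎

The case $\theta=2$ is a multi-step form of the Cauchy–Schwarz argument in [1].

### C. Problem statement

Given $\delta\in(0,1)$, a $k$-step PRS is a set containing $x_k$ with probability at least $1-\delta$. We seek such sets from deterministic matrix recursions, together with lower bounds showing how small they can be made. By Lemma 1, the main task is to control the law of $U$.

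## III. Sharp Propagation

We keep the proxy random and bound its convex functions by expressions that are affine in $\|\lambda\|_{\Sigma_k}^2$. Such bounds pass through the expectation over $A_k$ without loss.

**Theorem 1 (Sharp propagation).** *Let $\rho_k\ge1$, $\beta_k>0$, and $\kappa_k>-\beta_k$. Suppose that, over the horizon considered,*

$$\Sigma_{k+1}=\rho_k\mathcal L_k(\Sigma_k)+Q_k,\qquad \Sigma_k\preceq S_k,\tag{3}$$

$$A(\xi)S_kA(\xi)^\top\preceq\beta_kS_{k+1}+\kappa_kQ_k\qquad\forall\xi\in\Xi_k.\tag{4}$$

*Let $f:[0,\infty)\to\mathbb R$ be convex and nondecreasing. For $c\ge0$ and $s>0$, define $g_0(c,s):=(f(c+s)-f(c))/s$ and*

$$g_{k+1}(c,s):=\frac1s\max_{0\le q\le s}\Big\{f(c+q)-f(c)+\frac{s-q}{\rho_k}\,g_k(c+q,\beta_ks+\kappa_kq)\Big\}.\tag{5}$$

*Then, whenever $\|\lambda\|_{S_k}^2\le s$,*

$$\mathbb E f\big(c+\|\lambda\|_{V_k}^2\big)\le f(c)+g_k(c,s)\,\|\lambda\|_{\Sigma_k}^2.\tag{6}$$

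*If $\rho_j\beta_j\ge1$ for all $j$, then for every $(k,c,s)$ there is a reset system satisfying (3)–(4), with $Q_j=W_j$ and $\Sigma_k=S_k=s$, for which (6) is an equality at $\lambda=1$.*

*Proof.* For $q\in[0,s]$, put

$$s':=\beta_ks+\kappa_kq=\beta_k(s-q)+(\beta_k+\kappa_k)q>0 .$$

By induction each $g_k$ is continuous, so the maximum in (5) exists. Taking $q=s$ shows that $g_{k+1}\ge g_0$.

For $k=0$, (6) is the chord inequality for $f$ on $[c,c+s]$. Assume (6) at time $k$ for all $c$, $s$, and $\lambda$. Let $\|\lambda\|_{S_{k+1}}^2\le s$, and set $q:=\|\lambda\|_{Q_k}^2$ and $v:=\|\lambda\|_{\Sigma_{k+1}}^2$. By (3) and (4),

$$q\le v\le s,\qquad \|A_k^\top\lambda\|_{S_k}^2\le s'\ \text{ a.s.},\qquad \mathbb E\|A_k^\top\lambda\|_{\Sigma_k}^2=\frac{v-q}{\rho_k}.$$

We have $\|\lambda\|_{V_{k+1}}^2=q+\|A_k^\top\lambda\|_{V_k}^2$, and $V_k$ is independent of $A_k$. Applying the induction hypothesis conditionally on $A_k$ yields

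$$\mathbb E f\big(c+\|\lambda\|_{V_{k+1}}^2\big)\le f(c+q)+\frac{v-q}{\rho_k}\,g_k(c+q,s').\tag{7}$$

It remains to bound the right side by $f(c)+v\,g_{k+1}(c,s)$. Both expressions are affine in $v\in[q,s]$, so it suffices to check the endpoints. At $v=s$, the bound follows from (5). At $v=q$, it follows from $f(c+q)\le f(c)+q\,g_0(c,s)$. This proves (6).

The extremal system is also built by induction. For $k=0$, take $\Sigma_0=S_0=s$. For $(k+1,c,s)$, let $q$ attain the maximum in (5), and start from the extremal system for $(k,c+q,s')$. Append a step with $W_k=q$, $S_{k+1}=s$, and $A_k\in\{0,1\}$, where

$$\mathbb P\{A_k=1\}=p:=\frac{s-q}{\rho_ks'} .$$

Here $p\le1$ because $\rho_ks'\ge\rho_k\beta_k(s-q)$. Then $\Sigma_{k+1}=s$, condition (4) holds, and

$$\mathbb Ef(c+V_{k+1})=f(c+q)+p\,s'g_k(c+q,s')=f(c)+s\,g_{k+1}(c,s).\qquad∎$$

In the setting of (1), the inflation factor now becomes a free parameter.

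**Corollary 1 (Sub-exponential propagation).** *Suppose that (1) holds with arbitrary $\rho_k\ge1$, and that $\Sigma_k\preceq r_kD_k$ with $r_k>0$. Define*

$$b_0:=\frac{e^{r_0}-1}{r_0},\qquad b_{k+1}:=\frac1{r_{k+1}}\max_{0\le q\le r_{k+1}}\Big\{e^q\Big(1+\frac{b_k}{\rho_k}(r_{k+1}-q)\Big)-1\Big\}.$$

*Then, for $\|\lambda\|_{D_{k+1}}\le1$,*

$$M_{x_{k+1}-\mu_{k+1}}(\lambda)\le e^{\|\lambda\|_{2H_k+W_k}^2/2}\Big(1+b_k\|\lambda\|_{\mathcal L_k(\Sigma_k)}^2\Big)^{1/2}.\tag{8}$$

*If $\rho_k=(e^{r_k}-1)/r_k$ for all $k$, the right side is at most the bound $e^{\|\lambda\|_{\Sigma_{k+1}}^2/2}$ of [1, Theorem 1]. It is strictly smaller unless $\mathcal L_k(\Sigma_k)\lambda=0$.*

*Proof.* Apply Theorem 1 with $f=\exp$, $Q_k=2H_k+W_k$, $S_k=r_kD_k$, $\beta_k=r_k/r_{k+1}$, and $\kappa_k=0$. Then $g_k(c,r_k)=e^cb_k$. The second line of (1) makes $\lambda$ admissible, so (8) follows from (7) and Lemma 1(c) with $\theta=2$.

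Since $q\mapsto e^q(1+r-q)$ increases on $[0,r]$, the stated choice of $\rho_k$ gives $b_k=\rho_k$ by induction. Finally, $1+y<e^y$ for $y>0$. ∎

## IV. Propagation without Inflation

From now on, $\rho_k=\beta_k=1$ and $Q_k=H_k+W_k$, so that

$$\Sigma_{k+1}=\mathbb E[A_k\Sigma_kA_k^\top]+H_k+W_k .\tag{9}$$

This is the covariance recursion with the input covariances replaced by their proxies. In particular, $\Sigma_k=\operatorname{cov}(x_k)$ for Gaussian systems.

**Definition 1.** *For $\kappa>-1$, a $\kappa$-certificate is a sequence $(S_j)$ such that*

$$\Sigma_j\preceq S_j,\qquad A(\xi)S_jA(\xi)^\top\preceq S_{j+1}+\kappa Q_j\qquad\forall\xi\in\Xi_j.\tag{10}$$

*For $0<v\le s$, the projection $Z$ in (2) has type $(v,s,\kappa)$ if $\|\lambda\|_{\Sigma_k}^2\le v$ and $\|\lambda\|_{S_k}^2\le s$ for some $\kappa$-certificate on $\{0,\dots,k\}$.*

Condition (10) is jointly linear in $(S_j)$ and $\kappa$. If $A(\Xi_j)$ lies in a polytope of matrices, convexity shows that it suffices to impose (10) at the vertices.

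Fix a type and let $\eta:=\kappa/(1+\kappa)$. For $0<u\le v/s$, define

$$y(u):=\frac s\kappa\Big[\Big(\frac v{su}\Big)^{\eta}-1\Big],\qquad T(u):=s+(1+\kappa)\,y(u).\tag{11}$$

For $v/s<u\le1$, set $y(u):=0$ and $T(u):=v/u$. Formulas at $\kappa=0$ are read as limits, so that (11) becomes $y(u)=s\log(v/(su))$.

Let $\omega$ be uniform on $(0,1)$ and $Y:=y(\omega)$. This is a generalized Pareto variable with an atom of mass $1-v/s$ at zero. Direct integration gives, for $t\ge0$,

$$\mathbb E(Y-t)_+=v\,\psi(t/s),\qquad \psi(a):=(1+\kappa a)_+^{-1/\kappa},\qquad T(u)=\frac1u\int_0^uy(u')\,du' .$$

For $u\in(0,1]$, the *pooled* variable $Y_u$ equals $T(u)$ if $\omega\le u$, and $y(\omega)$ otherwise.

**Lemma 2.** *For every type and every $u\in(0,1]$, there is a sequence of projections of reset systems, all of that type, for which $U$ converges in distribution to $Y_u$.*

The construction is given in the Appendix.

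**Theorem 2 (Generalized Pareto comparison).** *If $Z$ has type $(v,s,\kappa)$, then for every convex nondecreasing $f$,*

$$\mathbb Ef(U)\le\mathbb Ef(Y).\tag{12}$$

*The right side is the supremum of the left side over projections of reset systems of that type.*

*Proof.* Every such $f$ has the form $f(0)+\int(\,\cdot-t)_+\,\nu(dt)$ for a measure $\nu$ on $[0,\infty)$. It therefore suffices to take $f=(\,\cdot-t)_+$ and prove that

$$g_k(c,s)\le\psi\big((t-c)_+/s\big)\qquad\text{for all }k,\ c\ge0,\ s>0,\tag{13}$$

because (6) with $c=0$ then gives (12).

Since $\kappa>-1$, the function $\psi$ is convex, with $\psi(0)=1$ and $\psi'(0)=-1$. Hence $\psi(a)\ge(1-a)_+$, which gives (13) for $k=0$.

Assume (13) at time $k$, and put $\tau:=(t-c)_+$. If $q\ge\tau$, the expression in braces in (5) is at most

$$(q-\tau)+(s-q)=s-\tau\le s\,\psi(\tau/s).$$

If $q<\tau$, it is at most

$$(s-q)\,\psi\Big(\frac{\tau-q}{s+\kappa q}\Big)\le s\,\psi\Big(\frac qs\Big)\psi\Big(\frac{\tau-q}{s+\kappa q}\Big)=s\,\psi\Big(\frac\tau s\Big).$$

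This proves (13). Sharpness follows from Lemma 2 and Fatou's lemma, since $Y_u\to Y$ as $u\downarrow0$. ∎

The parameter $\kappa$ connects the two schemes of [1]. Their sub-Gaussian proxies [1, Proposition 2] form a $\kappa$-certificate for every $\kappa>-1$. If instead $D_j\succ0$ satisfies the second line of (1), then $S_j=rD_j$ is a $0$-certificate as soon as $\Sigma_j\preceq rD_j$ over the horizon. In this case we obtain an MGF bound without the factors $\rho_k$ and $2$.

**Corollary 2.** *Let $\lambda$ be admissible, and let $Z$ have type $(v,s,0)$. If $s<1/2$, then*

$$\log M_{x_k-\mu_k}(\lambda)\le\frac{v}{2(1-\sqrt{2s})}.$$

*If the system is centered and $s<2$, then $M_{x_k-\mu_k}(\lambda)\le1+v/(2-s)$, and this second bound is the best possible for the type.*

*Proof.* For $\kappa=0$ and $0<a<1/s$, we have $\mathbb E[e^{aY}]=1+av/(1-as)$. The centered case follows from Lemma 1(b) and Theorem 2 with $a=1/2$.

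In general, the random proxy in Lemma 1(c) is at most $\theta'U$. Taking $a=\theta\theta'/2$ gives

$$\log\mathbb E[e^Z]\le\frac1\theta\cdot\frac{av}{1-as}=\frac{v/2}{1-1/\theta-\theta s/2},$$

provided the denominator is positive. Choose $\theta=\sqrt{2/s}$. ∎

Positive values of $\kappa$ remove the need for worst-case stability.

**Proposition 1 (Certificates uniform in time).** *Let the $\xi_k$ be identically distributed, with $\Xi_k=\Xi$, $W_k=W\succ0$, and $H_k=a\operatorname{cov}(A_k\mu_k)$. A bounded $\kappa$-certificate on $\mathbb N$ exists for some $\kappa$ if and only if the system is mean-square stable, that is, $\sum_j\mathcal L^j(I)$ converges. The certificate can then be taken constant.*

*Proof.* Necessity follows from $S_k\succeq\Sigma_k\succeq\sum_{j<k}\mathcal L^j(W)$. Conversely, suppose that the series converges. Since $\mu_k\mu_k^\top\preceq\mathcal L^k(\mu_0\mu_0^\top)$, the sequence $Q_k$ is bounded. By (9), $\Sigma_k\preceq sI$ for some $s$ and all $k$. Take $S_k=sI$ and $\kappa=s\sup_\Xi\|A(\xi)\|_2^2/\lambda_{\min}(W)$. ∎

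## V. Probabilistic Reachability Bounds

### A. Half-space bounds

A *chain* is a sequence $\delta=u_0<u_1<\dots<u_J=1$ with $u_1\ge e\delta$ if $J\ge2$. Define

$$m_\star(v,s,\kappa,\delta):=\inf_{\text{chains}}\ \sum_{j=0}^{J-1}\sqrt{2\,T(u_j)\log(u_{j+1}/\delta)} .\tag{14}$$

The chain with $J=1$ gives the closed-form bound $m_\star\le\sqrt{2L\,T(\delta)}$.

**Theorem 3 (Near-optimal margin).** *If $D_0=0$ and $Z$ has type $(v,s,\kappa)$, then $\mathbb P\{Z>m_\star\}\le\delta$. Conversely, for every type and every $\delta\le1/9$, some reset system has a projection of that type with $\mathbb P\{Z>m_\star/10\}>\delta$.*

*Proof.* *Upper bound.* Adjoin an independent uniform variable, so that the probability space has no atoms. For any event $C$ of probability $u$, Theorem 2 gives

$$\mathbb E[U\mathbf 1_C]\le u\,y(u)+\mathbb E(Y-y(u))_+=u\,T(u).$$

In particular, $\mathbb P\{U>T(u)\}\le u$.

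Fix a chain, let $m$ be its sum in (14), and fix an event $C$ of probability $\delta$. Put $t_0:=\infty$, $t_j:=T(u_j)$ for $0<j<J$, and $t_J:=-\infty$. With $U_i:=q_1+\dots+q_i$, define, for $0\le j<J$,

$$Z_j:=\sum_id_i\mathbf 1\{t_{j+1}<U_i\le t_j\},\qquad R_j:=\sum_iq_i\mathbf 1\{t_{j+1}<U_i\le t_j\}.$$

Then $Z=\sum_jZ_j$. Since $R_j\le\min\{U,t_j\}$, we have $\mathbb E[R_j\mathbf 1_C]\le\delta T(u_j)$. Both $Z_j$ and $R_j$ vanish outside the event $B_j:=\{U>t_{j+1}\}$, whose probability is at most $u_{j+1}$.

The indicators above are predictable, so Lemma 1(a) gives $\mathbb E[e^{aZ_j-a^2R_j/2}]\le1$ for $a>0$. Subtracting the contribution of the complement of $B_j$ leaves

$$\mathbb E\big[e^{aZ_j-a^2R_j/2}\mathbf 1_{B_j}\big]\le u_{j+1}.$$

Let $\delta_j:=\mathbb P(C\cap B_j)$. Jensen's inequality on $C\cap B_j$ yields

$$a\,\mathbb E[Z_j\mathbf 1_C]-\frac{a^2}2\,\mathbb E[R_j\mathbf 1_C]\le\delta_j\log\frac{u_{j+1}}{\delta_j}\le\delta\log\frac{u_{j+1}}\delta,$$

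where the middle term is zero if $\delta_j=0$. For $J=1$, the last step is an equality. For $J\ge2$, it holds because $x\log(u/x)$ increases on $[0,u/e]$.

Optimizing over $a$ and summing over $j$ gives $\mathbb E[Z\mathbf 1_C]\le\delta m$. If $\mathbb P\{Z>m\}>\delta$, choosing $C\subseteq\{Z>m\}$ contradicts this. Letting $m\downarrow m_\star$ proves the first claim.

*Lower bound.* Since $(uT)'=y$, the quantity $-d\log T/d\log u$ equals

$$\frac{s+\kappa y(u)}{s+(1+\kappa)y(u)}\in(0,1].\tag{15}$$

This ratio decreases in $y$, so it is nondecreasing in $u$. Thus $z\mapsto\log T(\delta e^z)$ is concave, decreasing, and $1$-Lipschitz on $[0,L]$.

Let $z$ be the largest number in $[0,L]$ with $T(\delta e^z)\ge T(\delta)/9$. Then $z\ge\log9$. Use the chain $u_j=\min\{\delta e^{jz},1\}$ with $J=\lceil L/z\rceil$. If $J\ge2$, then $T(\delta e^z)=T(\delta)/9$, so concavity gives $T(u_j)\le9^{-j}T(\delta)$ for all $j<J$. For every $J$, therefore,

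$$m_\star\le\sqrt{2zT(\delta)}\,\sum_{j\ge0}3^{-j}\sqrt{j+1}\le\sqrt{\tfrac{27}4\,z\,T(\delta)}.\tag{16}$$

The last step uses the Cauchy–Schwarz inequality, with $\sum3^{-j}=3/2$ and $\sum(j+1)3^{-j}=9/4$.

The function $\bar\Phi(x)e^{3x^2/2}$ increases for $x\ge1$, because the Gaussian hazard rate is at most $x+1/x$. It exceeds $1$ at $x=\sqrt{(2/3)\log9}$, where $\bar\Phi(x)>0.113>1/9$. Hence $\bar\Phi(\sqrt{2z/3})>e^{-z}$.

Set $m_0:=\sqrt{2zT(\delta)/27}$, and apply Lemma 2 with $u=\delta e^z$. By Lemma 1(b), along the resulting sequence,

$$\lim\mathbb P\{Z>m_0\}\ge u\,\bar\Phi\big(m_0/\sqrt{T(u)}\big)\ge u\,\bar\Phi\big(\sqrt{2z/3}\big)>\delta .$$

Finally, (16) gives $m_\star\le(27/\sqrt8)\,m_0<10\,m_0$. ∎

For $\delta\le\min\{v/s,1/9\}$, the three tail regimes are

$$
m_\star\le\begin{cases}
\sqrt{2sL/|\kappa|}, & -1<\kappa<0,\\[2pt]
\sqrt{2sL\,\big(1+\log\frac{v}{s\delta}\big)}, & \kappa=0,\\[2pt]
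4\sqrt{T(\delta)/\eta}=O(\delta^{-\eta/2}), & \kappa>0 .
\end{cases}
$$

The first two lines use $J=1$. The third follows from (16), since (15) is at least $\eta$ and so $z\le(\log9)/\eta$. Letting $\kappa\downarrow-1$ recovers the sub-Gaussian margin of [1].

For Gaussian systems, the extremal problem can be solved exactly.

**Theorem 4 (Worst-case violation probability).** *Let the system be centered with $D_0=0$, let $Z$ have type $(v,s,\kappa)$, and let $m>0$. Then*

$$\mathbb P\{Z>m\}\le\sup_{0<u\le1}\Big\{uF(T(u))+\int_u^1F(y(u'))\,du'\Big\}\tag{17}$$

*with $F(t)=e^{-m^2/(2t)}$ and $F(0)=0$. For Gaussian systems, (17) holds with $F(t)=\bar\Phi(m/\sqrt t)$. Its right side is then the supremum of $\mathbb P\{Z>m\}$ over all projections of that type of Gaussian systems, in all dimensions and at all times.*

*Proof.* By Lemma 1(b) and the conditional Chernoff bound, $\mathbb P\{Z>m\}\le\mathbb EF(U)$, with equality for the Gaussian choice of $F$. The expression in braces is $\mathbb EF(Y_u)$. Since $F$ is bounded and continuous, Lemma 2 shows that reset systems approach each of these values. It remains to prove that $\mathbb EF(U)\le\sup_u\mathbb EF(Y_u)$.

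Differentiation shows that $F$ is increasing, strictly convex on $[0,t_*]$, and strictly concave on $[t_*,\infty)$. Here $t_*=m^2/4$ for the first choice of $F$, and $t_*=m^2/3$ for the second.

Let $\ell_u$ be the tangent to $F$ at $T(u)$, and put $\Delta(u):=\ell_u(y(u))-F(y(u))$. This is continuous on $(0,1]$. Since $y(u)<T(u)$, we have $\Delta(u)<0$ if $T(u)\le t_*$, and $\Delta(u)>0$ if $y(u)\ge t_*$.

If $\Delta(u)\ge0$, then $\ell_u\ge F$ on $[y(u),\infty)$. Indeed, $T(u)>t_*$, so the inequality holds on $[t_*,\infty)$ by concavity. On $[y(u),t_*]$, if this interval is nonempty, $\ell_u-F$ is concave and nonnegative at both ends.

By the intermediate value theorem, one of the following cases occurs. In each, we construct a convex nondecreasing $f\ge F$.

1. *$\Delta(1)\ge0$.* Since $y(1)=0$, take $f=\ell_1$. Then $\mathbb Ef(Y)=F(v)=\mathbb EF(Y_1)$.
2. *$\Delta(u)=0$ for some $u$.* Then $y(u)<t_*$. Take $f=F$ on $[0,y(u)]$ and $f=\ell_u$ beyond. The slope of $\ell_u$ is at least $F'(y(u))$, so $f$ is convex. The mean of $Y$ given $\omega\le u$ is $T(u)$, so $\mathbb Ef(Y)=\mathbb EF(Y_u)$.
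3. *$\Delta<0$ on $(0,1]$.* Then $Y\le t_*$. Take $f=F$ on $[0,t_*]$, continued by its tangent at $t_*$. Then $\mathbb Ef(Y)=\mathbb EF(Y)=\lim_{u\downarrow0}\mathbb EF(Y_u)$.

In every case, Theorem 2 gives $\mathbb EF(U)\le\mathbb Ef(U)\le\mathbb Ef(Y)$, which proves (17). ∎

For $\kappa=0$, there are convenient explicit bounds. The function $f$ from the third case is always a convex majorant of $F$, and $f(t)\le F(t)+F'(t_*)(t-t_*)_+$. Integrating against the law of $Y$, with $z:=m\sqrt{2/s}$, gives

$$
\mathbb P\{Z>m\}\le\begin{cases}
\dfrac v{2s}\,e^{-z}+\dfrac v{4m^2}\,e^{-z^2/6}, & \text{Gaussian systems},\\[8pt]
\dfrac vs\,zK_1(z)+\dfrac{8v}{e^2m^2}\,e^{-z^2/8}, & \text{centered systems with }D_0=0,
\end{cases}\tag{18}
$$

where $K_1$ is the modified Bessel function of the second kind. The Laplace term $\frac v{2s}e^{-z}$ equals $\mathbb EF(Y)$, so it is also a lower bound on the Gaussian worst case.

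### B. Ellipsoidal reachable sets

Averaging over directions, in the spirit of [4], turns the half-space margins into ellipsoids.

**Proposition 2.** *Let $D_0=0$, and let $(S_j)$ be a $\kappa$-certificate with $S_k\succ0$. For $a>0$, put $\delta':=\delta\bar\Phi(a)/2$. Then*

$$\mathbb P\Big\{\|x_k-\mu_k\|_{S_k^{-1}}>\sqrt{1+2n/a^2}\;m_\star(1,1,\kappa,\delta')\Big\}\le\delta .$$

*Proof.* Let $X:=S_k^{-1/2}(x_k-\mu_k)$, and let $G\sim\mathcal N(0,I)$ be independent of $X$. Every projection of $X$ on a unit vector has type $(1,1,\kappa)$. Hence $\mathbb P\{G^\top X/\|G\|>m_\star\}\le\delta'$.

Condition on $X\ne0$. By independence and Markov's inequality, with probability at least $\bar\Phi(a)/2$ the component of $G$ along $X$ is at least $a$ and the orthogonal component has squared norm at most $2n$. On this event, $G^\top X/\|G\|\ge\|X\|/\sqrt{1+2n/a^2}$. The probability in the statement is therefore at most $2\delta'/\bar\Phi(a)=\delta$. ∎

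For $\kappa=0$ and $a^2=L\ge1$, the radius is $O(\sqrt{nL}+L)$. The radius in [1, Corollary 1] grows linearly in $n$ when its domain parameter is fixed.

### C. Comparison with the inflated recursion

Let $\Sigma_k^{E}$ denote the proxy produced by (1) with $\rho_k=(e^{r_k}-1)/r_k$, and put $v_k:=h^\top\Sigma^E_kh$. The margin of [1, Proposition 5] in direction $h$ can be written as

$$m_{{\rm SE},k}=\inf\{L/t+tv_k/2:\ 0<t\le1/\|h\|_{D_k}\}.$$

The next bound holds for every tuning of that scheme.

**Proposition 3.** *Suppose that $h^\top W_kh\ge w>0$ and $h^\top\mathcal L_k(\Sigma_k^E)h\ge\alpha v_k$ for all $k$, where $0<\alpha<1$. Then, for any choice of the matrices $D_k$,*

$$\limsup_{k\to\infty}m_{{\rm SE},k}\ge L\sqrt{\frac w{\alpha-1-\log\alpha}} .$$

*Proof.* We have $m_{{\rm SE},k}\ge\max\{L\|h\|_{D_k},\sqrt{2Lv_k}\}$. If the claim fails, then $v_k$ is bounded, and eventually $\|h\|_{D_k}^2\le d$ for some $d>0$ with $\varepsilon:=w/d-(\alpha-1-\log\alpha)>0$.

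Put $z_k:=v_k/d$. For large $k$, we have $r_k\ge z_k$. Since $(e^r-1)/r$ increases in $r$,

$$z_{k+1}\ge\alpha(e^{z_k}-1)+w/d\ge z_k+\varepsilon,$$

where we used $\max_z\{z-\alpha(e^z-1)\}=\alpha-1-\log\alpha$. This contradicts the boundedness of $v_k$. ∎

Consider a scalar system with $|A_k|\le1$, $\mathbb E[A_k^2]=\alpha$, $x_0\sim\mathcal{SG}(0,1)$, and $W_k=1-\alpha$. Its state has type $(1,1,0)$, so Theorem 3 gives the margin $\sqrt{2L(1+L)}$ for all $k$ and $\alpha$. The lower bound of Proposition 3 is asymptotic to $L\sqrt{2/(1-\alpha)}$ as $\alpha\uparrow1$. The gain over [1, Theorem 1] is thus unbounded even for nonexpansive systems.

## VI. Numerical Illustration

All values below come from the preceding formulas; no simulation is used. The example in [1] has

$$A(\xi)=\begin{bmatrix}\xi_1&0&\xi_1\\0.1&0.1+\xi_2^2-\mathbb E[\xi_2^2]&0.2\\0.2&0.1&0.5+\xi_2\end{bmatrix},$$

where $\xi_1/0.08$ and $\xi_2/0.21$ are independent standard Gaussians truncated to $[-2,2]$. The other data are $x_0\sim\mathcal N(\mu_0,10^{-3}I)$, $\mu_0=(0.35,0.25,0.10)^\top$, $w_k\sim\mathcal N(0,10^{-2}I)$, $h=(0,0,1)^\top$, and $\delta=10^{-3}$.

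The vertex computation in [1, Section VI] gives $\|A(\xi)\|_2\le1$. Moreover,

$$\mathcal L(I)\approx\begin{bmatrix}0.0099&0&0\\0&0.0616&0.13\\0&0.13&0.3341\end{bmatrix}\prec0.39\,I .$$

Write $x_k=\tilde x_k+A_{k-1}\cdots A_0\mu_0$, where $\tilde x_k$ is the solution started at $x_0-\mu_0$. The constant matrix $0.0164\,I$ is a $0$-certificate for $\tilde x_k$. With $v=s=0.0164$, the two bounds in (18) are below $9.7\times10^{-4}$ at $m=0.57$ and $m=0.75$, respectively.

The remaining term has variance at most $0.195\cdot0.39^k$ in direction $h$. By Chebyshev's inequality, for $k\ge20$ it exceeds its mean by $0.01$ with probability below $2\times10^{-5}$. Adding $0.01$ to the two margins therefore accounts for it.

For the sub-exponential scheme of [1], the entries of $\Sigma_k^E$ are nonnegative. Indeed, $H_k$ is diagonal, and every product of two entries of $A_k$ has nonnegative mean. Proposition 3 thus applies with $\alpha=0.284$ and $w=0.01$. For the sub-Gaussian scheme, repeating the value $\xi=(0,0.42)$ shows that the proxy in direction $h$ is asymptotically at least $0.01/(1-0.92^2)$.

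| Method | Margin ($\limsup$ as $k\to\infty$) |
|---|---|
| Cantelli's inequality | $\ge3.1$ |
| Sub-Gaussian scheme of [1], any tuning | $\ge0.94$ |
| Sub-exponential scheme of [1], any tuning | $\ge0.93$ |
| Bound (18), using only sub-Gaussian proxies | $\le0.76$ |
| Bound (18), using that $x_0$ and $w_k$ are Gaussian | $\le0.58$ |

The difference is larger for slow dynamics. In the scalar example after Proposition 3, take $\alpha=0.99$ and $\delta=10^{-3}$. The sub-exponential margins of [1] have upper limit above $97$. Bound (18) gives $5.9$ at all times, or $4.5$ for Gaussian data.

Finally, consider a scalar Gaussian system with $\max|A_k|=1.1$, $\mathbb E[A_k^2]=0.5$, $\mu_0=0$, $\Sigma_0=2$, and $W_k=1$. Both margins of [1] grow at least as fast as a multiple of $1.1^k$. The state has type $(2,2,0.42)$ at every time. For $\delta=10^{-6}$, Theorem 3 with $J=1$ gives the margin $105$, whereas Cantelli's inequality gives about $1414$.

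## VII. Conclusion

Propagating convex functions of a random variance proxy removes the inflation factor and the doubled mean term from sub-exponential propagation. For time-invariant systems with a positive definite noise proxy, it also gives bounds uniform in time under mean-square stability alone. Scalar reset systems are extremal for the proxy, and they determine the worst-case violation probability of Gaussian systems. When mean-induced noise is present, the optimal margin is determined here only up to a factor $10$, and its exact value remains open.

## Appendix

*Proof of Lemma 2.* We take $\lambda=1$ throughout.

If $u\ge v/s$, then $Y_u$ equals $v/u$ with probability $u$ and is zero otherwise. This law is attained at $k=1$ with $\Sigma_0=S_0=v/u$, $S_1=s$, $W_0=0$, and $A_0$ Bernoulli with mean $u$.

Next let $v=s$ and $u<1$. For $\varepsilon\in(0,1)$, take $\Sigma_0=s$ and $W_j=\varepsilon s$. Let $A_j=\sqrt{1+\kappa\varepsilon}$ with probability $p:=(1-\varepsilon)/(1+\kappa\varepsilon)$, and $A_j=0$ otherwise. Then $\Sigma_j=s$ for all $j$, and $S_j=s$ is a $\kappa$-certificate.

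Let $N\le k$ be the length of the initial run of nonzero terms in $A_{k-1},\dots,A_0$. Then $\mathbb P\{N\ge i\}=p^i$ for $i\le k$, and

$$
V_k=\begin{cases}\varepsilon s\sum_{i=0}^{N}(1+\kappa\varepsilon)^i, & N<k,\\[2pt]
\varepsilon s\sum_{i=0}^{k-1}(1+\kappa\varepsilon)^i+s(1+\kappa\varepsilon)^k, & N=k.\end{cases}
$$

Let $\varepsilon\to0$ and $\varepsilon k\to\tau$, where $e^{-(1+\kappa)\tau}=u$. For $t<\tau$, we have $\mathbb P\{\varepsilon N\ge t\}\to e^{-(1+\kappa)t}$. When $\varepsilon N\to t$, the first expression tends to

$$s(e^{\kappa t}-1)/\kappa=y\big(e^{-(1+\kappa)t}\big).$$

Also $\mathbb P\{N=k\}\to u$, and the second expression tends to $y(u)+se^{\kappa\tau}=T(u)$. Hence $V_k$ converges in distribution to $Y_u$.

Finally, let $u<v/s<1$. Use the preceding construction for the type $(s,s,\kappa)$ and the level $us/v$. Append one step with $W_k=0$, $S_{k+1}=s$, and $A_k$ Bernoulli with mean $v/s$. The resulting state has type $(v,s,\kappa)$, and by (11) the limit law of its random proxy is that of $Y_u$. ∎
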